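\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Db}{\mathbb{D}}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Recurrent Equilibrium Networks:\\ Well-Posedness, Stability and Robustness\\ from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short and elementary proof of the main theorem of Revay,
Wang and Manchester on \textit{recurrent equilibrium networks} (RENs): a strict
linear matrix inequality (LMI) guarantees that the model is well-posed,
contracts at a prescribed rate, and satisfies a prescribed incremental integral
quadratic constraint (IQC). The original proof imports well-posedness from a
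separate theorem, which rests on convex analysis and monotone operators or on an
auxiliary differential equation. We show that this theorem is not needed. A
classical difference of squares turns the LMI into a single norm inequality. At
zero state and input, it makes the implicit layer a Banach fixed-point problem.
Along pairs of trajectories, it gives contraction and the IQC. The complete
proof takes about one column, and the only result it uses beyond linear algebra
is the contraction mapping principle.
\end{abstract}

\section{Introduction}
Neural networks are increasingly used as models of dynamical systems and as
components of feedback loops, where their stability and sensitivity must be
certified. The recurrent equilibrium network (REN) of Revay, Wang and Manchester
\cite{ren} was designed for this purpose. It couples a linear state-space model
to an \textit{equilibrium network} \cite{bai,winston,elghaoui}, i.e. a layer
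whose output $w$ is defined by an equation
\begin{equation}\label{eq:layer}
  w=\sigma(D_{11}w+c).
\end{equation}
The guarantees for the convex and direct parameterizations in \cite{ren} all
derive from Theorem~1 of that paper. It states that an LMI implies unique
solvability of \eqref{eq:layer}, contraction \cite{lohmiller}, and an
incremental IQC \cite{megretski}.

However, the proof printed in \cite{ren} covers only the last two conclusions.
The existence of a solution to \eqref{eq:layer}, without which the model has no
trajectories, is quoted from \cite{lben}. This is the harder part: $\sigma$ may
be unbounded and nonsmooth, $D_{11}$ may be nonsymmetric and arbitrarily large,
and iterating \eqref{eq:layer} may diverge.

In this paper we prove the whole theorem from one inequality.
\begin{enumerate}
  \item The proof is \textit{complete}. It covers full matrices $D_{11}$, every
  rate bound $\bar\alpha\in(0,1]$ and every IQC allowed in \cite{ren}, and it
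  quotes no well-posedness result.
  \item The proof is \textit{elementary}. It uses no convex potentials,
  set-valued operators, derivatives, differential equations or global inversion
  theorems.
  \item The proof is \textit{unified}. Strictness of the LMI is used once, to
  produce a number $\rho<1$. The implicit layer is then solved at rate $\rho$,
  and the state contracts at rate $\rho\bar\alpha$.
\end{enumerate}

\subsection{Well-Posedness of Implicit Layers}
El Ghaoui et al. \cite{elghaoui} solve \eqref{eq:layer} by direct iteration,
under a Perron--Frobenius condition that the REN inequality does not imply.
Winston and Kolter \cite{winston} assume that $\sigma$ is a proximal operator and
treat \eqref{eq:layer} by monotone operator splitting. The result used in
\cite{ren} is \cite[Theorem~1]{lben}, for which two routes are given. The first
constructs a convex function whose proximal operator is $\sigma$, and then
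proceeds as in \cite{winston} with a weighted inner product.\footnote{One
version of \cite{lben} phrases this step as a strongly convex minimization. That
objective depends only on the symmetric part of $\Lambda(I-D_{11})$, so general
weights require the operator formulation.} The second shows that an auxiliary
differential equation is contracting. The tutorial \cite{tutorial} proves
uniqueness directly, but refers to \cite{lben} for existence.

Related equations have been treated by global inversion arguments, e.g. for
Hopfield networks \cite{forti}, anti-windup loops \cite{grimm} and Lur'e systems
with feedthrough \cite{guiver}. These arguments can be brief, but existence is
then supplied by a substantial theorem of topology or nonsmooth analysis.

\subsection{Loop Transformations and Small Gain}
The tools used here are classical. Replacing $\sigma(v)$ by $2\sigma(v)-v$ is
the loop transformation behind the circle criterion, and combining it with the
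contraction mapping principle is the incremental small-gain argument
\cite{zames,desoer}. In monotone operator theory the same substitution goes back
to Minty \cite{minty}. It underlies Peaceman--Rachford splitting
\cite{lions,ryu}, which \cite{winston,lben,ren} use to evaluate the layer. Our
fixed-point map is that method with unit step size, written without its
operator-theoretic derivation. Our last step is the usual dissipation argument
\cite{willems}, as in \cite{ren}.

Two recent works are close to ours. Barbara, Wang and Manchester \cite{r2dn}
apply small gain to a variant of the REN with $D_{11}=0$, where existence is not
an issue. Shima et al. \cite[Proposition~3]{shima} deduce well-posedness of an
implicit Lur'e system from a strict contraction LMI, provided the multiplier has
a zero off-diagonal block. The REN multiplier takes that form only after the
loop transformation.

The contribution of this paper is the observation that, if the transformation is
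applied to the \textit{entire} LMI at the outset, no separate existence theory
is left to develop. Table~\ref{tab:compare} shows what is removed. We know of no
complete proof of the theorem that is shorter or has fewer prerequisites.

\begin{table}[t]
\centering
\caption{Steps in a complete proof of Theorem~\ref{thm:main}.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.46\columnwidth}|p{0.40\columnwidth}|}\hline
\cite{ren} with \cite{lben}, operator route & This paper\\ \hline\hline
Construct an extended-valued convex $f$ with $\sigma=\mathrm{prox}_f$
  & Not needed\\ \hline
Recast \eqref{eq:layer} as a monotone inclusion involving $\partial f$
  & Not needed\\ \hline
Invoke solvability of strongly monotone inclusions
  & Put $x=0$, $u=0$ in \eqref{eq:key} and apply Banach's theorem\\ \hline
Derive a dissipation inequality in a separate argument
  & Evaluate the same \eqref{eq:key} on increments\\ \hline
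\end{tabular}
\end{table}

\subsection{Structure of this Paper}
Section~\ref{sec:defs} defines the stability and robustness properties.
Section~\ref{sec:ren} states the model and the theorem, and explains the idea of
the proof. Section~\ref{sec:convex} treats the convex parameterizations. Proofs
are collected in the Appendix, and the proof of the main theorem is all in
Appendix~\ref{app:main}.

\subsection{Notation}
We write $|z|$ for the Euclidean norm and, when $P=P^\top\succ0$,
$|z|_P=(z^\top Pz)^{1/2}$. Diagonal matrices with positive diagonal entries form
the set $\Db_+$, and $\col(\cdot)$ stacks vectors. Time is indexed by
$t=0,1,\ldots$, and the prefix $\Delta$ denotes the difference between
corresponding signals of two trajectories.

\section{Stable and Robust Models}\label{sec:defs}
We consider discrete-time models with state $x_t\in\R^n$, input $u_t\in\R^m$ and
output $y_t\in\R^p$. The following two properties are those studied in
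\cite{ren}.

\begin{definition}
A model is \textit{contracting with rate} $\alpha\in(0,1)$ if there is a $K>0$
such that any two trajectories with a common input obey
$|\Delta x_t|\le K\alpha^t|\Delta x_0|$ for all $t$.
\end{definition}

\begin{definition}
Given $Q=Q^\top\preceq0$, $S\in\R^{m\times p}$ and $R=R^\top$, let
\begin{equation}\label{eq:supply}
  s(y,u)=y^\top Qy+2u^\top Sy+u^\top Ru .
\end{equation}
A model satisfies the \textit{incremental IQC} $(Q,S,R)$ if there is a function
$d\ge0$ with $d(a,a)=0$ such that any two trajectories, with initial states
$a,b$ and arbitrary inputs, obey
\begin{equation}\label{eq:iqc}
  \sum_{t=0}^T s(\Delta y_t,\Delta u_t)\ge-d(a,b)\quad\text{for all }T.
\end{equation}
\end{definition}

For example, $s=\gamma|u|^2-\gamma^{-1}|y|^2$ expresses an $\ell^2$ Lipschitz
bound of $\gamma$.

\section{Recurrent Equilibrium Networks}\label{sec:ren}
A REN with $q$ neurons is given by
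\begin{align}
\begin{bmatrix}x_{t+1}\\ v_t\\ y_t\end{bmatrix}
&=\underbrace{\begin{bmatrix}
A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}
\end{bmatrix}}_{G}
\begin{bmatrix}x_t\\ w_t\\ u_t\end{bmatrix}
+\begin{bmatrix}b_x\\ b_v\\ b_y\end{bmatrix},\label{eq:G}\\
w_t&=\sigma(v_t),\label{eq:sigma}
\end{align}
where $v_t,w_t\in\R^q$ and the scalar function $\sigma$ acts on each coordinate.
Thus $w_t$ must solve \eqref{eq:layer} with $c=C_1x_t+D_{12}u_t+b_v$. The REN is
\textit{well-posed} if \eqref{eq:layer} has exactly one solution for every
$c\in\R^q$. Each initial state and input then determine exactly one trajectory.

\subsection{Conditions for Contraction and Robustness}
\begin{assumption}\label{asmp:slope}
Every difference quotient of $\sigma:\R\to\R$ lies in $[0,1]$.
\end{assumption}

Piecewise differentiability is also assumed in \cite{ren}, but we will not use
it.

\begin{theorem}[{\cite[Theorem 1]{ren}}]\label{thm:main}
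Let Assumption~\ref{asmp:slope} hold, and let $\bar\alpha\in(0,1]$,
$P=P^\top\succ0$ and $\Lambda\in\Db_+$. Put
$W=2\Lambda-\Lambda D_{11}-D_{11}^\top\Lambda$.
\begin{enumerate}
\item \textbf{Contraction:} if
\begin{equation}\label{eq:lmi-c}
\begin{bmatrix}\bar\alpha^2P&-C_1^\top\Lambda\\ -\Lambda C_1&W\end{bmatrix}
-\begin{bmatrix}A^\top\\ B_1^\top\end{bmatrix}P
\begin{bmatrix}A^\top\\ B_1^\top\end{bmatrix}^\top\succ0,
\end{equation}
then the model \eqref{eq:G}, \eqref{eq:sigma} is well-posed and contracts at
some rate $\alpha<\bar\alpha$.
\item \textbf{Robustness:} if $Q\preceq0$ and
\begin{equation}\label{eq:lmi-r}
\setlength{\arraycolsep}{2pt}
\begin{split}
&\begin{bmatrix}
\bar\alpha^2P&-C_1^\top\Lambda&C_2^\top S^\top\\
-\Lambda C_1&W&D_{21}^\top S^\top-\Lambda D_{12}\\
SC_2&SD_{21}-D_{12}^\top\Lambda&R+SD_{22}+D_{22}^\top S^\top
\end{bmatrix}\\
&-\begin{bmatrix}A^\top\\ B_1^\top\\ B_2^\top\end{bmatrix}P
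\begin{bmatrix}A^\top\\ B_1^\top\\ B_2^\top\end{bmatrix}^\top
+\begin{bmatrix}C_2^\top\\ D_{21}^\top\\ D_{22}^\top\end{bmatrix}Q
\begin{bmatrix}C_2^\top\\ D_{21}^\top\\ D_{22}^\top\end{bmatrix}^\top\succ0,
\end{split}
\end{equation}
then the same conclusions hold, and the model also satisfies the incremental IQC
$(Q,S,R)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The idea is that $\Lambda$ enters
both LMIs only through the term
\[
  2w^\top\Lambda(w-v)=\tfrac12|2w-v|_\Lambda^2-\tfrac12|v|_\Lambda^2 ,
\]
which suggests treating $2w-v$ as the output of the neurons. The activation does
not expand distances from $v$ to $2w-v$. The LMI says that, with the state and
input fixed, the linear part strictly shrinks them from $2w-v$ back to $v$. The
loop therefore has a unique fixed point. When the state and input vary, the same
comparison eliminates the two squares and leaves a dissipation inequality.

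\begin{remark}
The proof is constructive. In the variable $w$, its fixed-point iteration is
\[
 w^{k+1}=w^k+(I-\tfrac12D_{11})^{-1}\bigl(\sigma(D_{11}w^k+c)-w^k\bigr),
\]
i.e. Newton's method with every slope of $\sigma$ replaced by $\frac12$. For
example, take $q=1$, $\sigma(v)=v$, $D_{11}=-2$ and all other weights zero, so
that \eqref{eq:lmi-c} holds. Direct iteration of \eqref{eq:layer} doubles the
error at each step, whereas this iteration halves it.
\end{remark}

\begin{remark}
Assumption~\ref{asmp:slope} and the diagonal structure of $\Lambda$ are used
only to show that $v\mapsto2\sigma(v)-v$ is nonexpansive in $|\cdot|_\Lambda$.
The proof applies unchanged to any $\sigma:\R^q\to\R^q$ and
$\Lambda=\Lambda^\top\succ0$ with that property.
\end{remark}

The other two theorems of \cite{ren} follow from Theorem~\ref{thm:main} by
essentially the reductions given there. We include them for completeness. The
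first is proved in Appendix~\ref{app:lip}.

\begin{theorem}[{\cite[Theorem 2]{ren}}]\label{thm:lip}
Under the hypotheses of Part~1 of Theorem~\ref{thm:main}, the REN has a finite
$\ell^2$ Lipschitz bound.
\end{theorem}

\section{Convex Sets of RENs}\label{sec:convex}
The convex parameterizations of \cite{ren} replace the first two block rows of
$G$ by matrices $G_x\in\R^{n\times(n+q+m)}$ and $G_v\in\R^{q\times(n+q+m)}$,
together with $E\in\R^{n\times n}$, $\mathcal P=\mathcal P^\top\succ0$ and
$\Lambda\in\Db_+$. For $\zeta=\col(x,w,u)$ and $y=C_2x+D_{21}w+D_{22}u$, define
\begin{equation}\label{eq:H}
\begin{split}
\mathcal H={}&2x^\top Ex-\bar\alpha^{-2}|x|_{\mathcal P}^2
 -|G_x\zeta|_{\mathcal P^{-1}}^2\\
 &+2w^\top(\Lambda w-G_v\zeta)+s(y,u).
\end{split}
\end{equation}
The robust set $\Theta_R$ consists of the parameters for which $\mathcal H$ is
positive definite in $(x,w,u)$. The contracting set $\Theta_C$ consists of those
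for which $\mathcal H$, with $u=0$ and $s\equiv0$, is positive definite in
$(x,w)$. The latter condition is the Schur complement of the block LMI displayed
in \cite{ren}.

\begin{theorem}[{\cite[Theorem 3]{ren}}]\label{thm:convex}
Let Assumption~\ref{asmp:slope} hold. On $\Theta_C$ (resp. $\Theta_R$) the
matrix $E$ is invertible, and the REN with
\[
[A\;\,B_1\;\,B_2]=E^{-1}G_x,\quad [C_1\;\,D_{11}\;\,D_{12}]=\Lambda^{-1}G_v
\]
has the properties in Part~1 (resp. Part~2) of Theorem~\ref{thm:main}.
\end{theorem}

See Appendix~\ref{app:convex} for the proof. The direct parameterizations of
\cite{ren} are constructed to take values in these sets, so their guarantees
also become independent of \cite{lben}.

\section{Conclusions}
We have shown that well-posedness, contraction and incremental IQCs for RENs all
follow from one norm inequality, obtained from the LMI by a difference of
squares. The implicit layer needs no theory of its own, since the inequality
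that certifies the dynamics also makes the layer a contraction mapping problem.

\appendix
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use Banach's theorem: a map from $\R^q$ to itself with Lipschitz constant
less than one in some norm has exactly one fixed point. To treat both parts
together, in Part~1 we take $s\equiv0$ and restrict the test vector $u$ below to
zero. In both parts, $s(y,0)\le0$ for all $y$.

\textit{The inequality.} For test vectors $x,w,u$, let
$\col(x_+,v,y)=G\col(x,w,u)$. The quadratic form of the matrix in
\eqref{eq:lmi-c} or \eqref{eq:lmi-r} is
\begin{equation}\label{eq:F}
\mathcal F=\bar\alpha^2|x|_P^2-|x_+|_P^2+2w^\top\Lambda(w-v)+s(y,u).
\end{equation}
With $M=\Lambda/2$, its third term is $|2w-v|_M^2-|v|_M^2$. Since $\mathcal F$
is positive definite, it dominates a small positive multiple of the form
$\bar\alpha^2|x|_P^2+|2w-v|_M^2$. Writing the multiple as $1-\rho^2$ with
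$\rho\in(0,1)$, and setting $\alpha=\rho\bar\alpha<\bar\alpha$, we get
\begin{equation}\label{eq:key}
|x_+|_P^2+|v|_M^2\le\alpha^2|x|_P^2+\rho^2|2w-v|_M^2+s(y,u).
\end{equation}
The function $\phi(v)=2\sigma(v)-v$ has difference quotients in $[-1,1]$, and
$M$ is diagonal. Hence $\phi$, acting coordinatewise, is $1$-Lipschitz in
$|\cdot|_M$.

\textit{Well-posedness.} Let $N=2I-D_{11}$. At $x=0$, $u=0$, inequality
\eqref{eq:key} gives
\begin{equation}\label{eq:gain}
|D_{11}w|_M\le\rho|Nw|_M\quad\text{for all }w.
\end{equation}
If $Nw=0$, then $D_{11}w=0$ and so $2w=Nw+D_{11}w=0$. Thus $N$ is invertible.
Doubling \eqref{eq:layer} and subtracting $D_{11}w$ from both sides gives, in
the variable $z=Nw$, the equivalent equation
\[
z=\phi(D_{11}N^{-1}z+c)+c .
\]
By \eqref{eq:gain}, the right-hand side is $\rho$-Lipschitz in $z$ for
$|\cdot|_M$. By Banach's theorem there is exactly one solution for every $c$.

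\textit{Contraction and robustness.} Take two trajectories, with a common input
in Part~1. The biases cancel in their difference, so \eqref{eq:key} applies to
$(\Delta x_t,\Delta w_t,\Delta u_t)$. Since $2w_t-v_t=\phi(v_t)$ on each
trajectory, $|2\Delta w_t-\Delta v_t|_M\le|\Delta v_t|_M$. Therefore
\begin{equation}\label{eq:diss}
|\Delta x_{t+1}|_P^2\le\alpha^2|\Delta x_t|_P^2+s(\Delta y_t,\Delta u_t).
\end{equation}
For a common input the last term is nonpositive, so
$|\Delta x_t|_P\le\alpha^t|\Delta x_0|_P$. This is contraction with
$K=\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}$. In Part~2, replacing $\alpha$ by
$1$ in \eqref{eq:diss} and summing over $t=0,\ldots,T$ gives \eqref{eq:iqc} with
$d(a,b)=|a-b|_P^2$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lip}}\label{app:lip}
Let $\xi=\col(x,w)$, and let $\mathcal F_0$ be the form \eqref{eq:F} with
$s\equiv0$ and $u$ unrestricted. By \eqref{eq:lmi-c} it is positive definite on
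the subspace $u=0$. Bounding the cross terms by Young's inequality, we can
choose $\epsilon,\kappa>0$ with
\[
\mathcal F_0\ge\epsilon|\xi|^2-\kappa|u|^2,\qquad
|y|^2\le\kappa(|\xi|^2+|u|^2).
\]
For $s=\gamma|u|^2-\gamma^{-1}|y|^2$ it follows that
\[
\mathcal F\ge(\epsilon-\kappa/\gamma)|\xi|^2+(\gamma-\kappa-\kappa/\gamma)|u|^2 .
\]
So \eqref{eq:lmi-r} holds for large $\gamma$, and Part~2 of
Theorem~\ref{thm:main} applies. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}
Taking $w=0$ and $u=0$ in \eqref{eq:H} shows that $x^\top Ex>0$ for $x\ne0$, so
$E$ is invertible. Put $P=E^\top\mathcal P^{-1}E\succ0$. Since $G_x\zeta=Ex_+$
and $G_v\zeta=\Lambda v$, completing the square as in \cite{tobenkin} gives
\[
\mathcal F=\mathcal H
 +|\bar\alpha Ex-\bar\alpha^{-1}\mathcal Px|_{\mathcal P^{-1}}^2 .
\]
Hence $\mathcal F$ is positive definite whenever $\mathcal H$ is, and
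Theorem~\ref{thm:main} applies. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{ren} M.~Revay, R.~Wang, and I.~R. Manchester, ``Recurrent equilibrium
networks: Flexible dynamic models with guaranteed stability and robustness,''
\emph{IEEE Trans. Autom. Control}, vol.~69, 2024. arXiv:2104.05942.

\bibitem{bai} S.~Bai, J.~Z. Kolter, and V.~Koltun, ``Deep equilibrium models,''
in \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{winston} E.~Winston and J.~Z. Kolter, ``Monotone operator equilibrium
networks,'' in \emph{Advances in Neural Information Processing Systems}, 2020.
arXiv:2006.08591.

\bibitem{elghaoui} L.~El Ghaoui, F.~Gu, B.~Travacca, A.~Askari, and A.~Y. Tsai,
``Implicit deep learning,'' \emph{SIAM J. Math. Data Sci.}, vol.~3, 2021.
arXiv:1908.06315.

\bibitem{lohmiller} W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis
for non-linear systems,'' \emph{Automatica}, vol.~34, pp. 683--696, 1998.

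\bibitem{megretski} A.~Megretski and A.~Rantzer, ``System analysis via integral
quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~42,
pp. 819--830, 1997.

\bibitem{lben} M.~Revay, R.~Wang, and I.~R. Manchester, ``Lipschitz bounded
equilibrium networks,'' arXiv:2010.01732, 2020.

\bibitem{tutorial} I.~R. Manchester, M.~Revay, and R.~Wang, ``Contraction-based
methods for stable identification and robust machine learning: a tutorial,''
arXiv:2110.00207, 2021.

\bibitem{forti} M.~Forti and A.~Tesi, ``New conditions for global stability of
neural networks with application to linear and quadratic programming problems,''
\emph{IEEE Trans. Circuits Syst. I}, vol.~42, pp. 354--366, 1995.

\bibitem{grimm} G.~Grimm, J.~Hatfield, I.~Postlethwaite, A.~R. Teel, M.~C.
Turner, and L.~Zaccarian, ``Antiwindup for stable linear systems with input
saturation: An LMI-based synthesis,'' \emph{IEEE Trans. Autom. Control},
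vol.~48, pp. 1509--1525, 2003.

\bibitem{guiver} C.~Guiver and H.~Logemann, ``Well-posedness of Lur'e systems
with feedthrough,'' \emph{J. Differential Equations}, vol.~456, 114050, 2026.

\bibitem{zames} G.~Zames, ``On the input-output stability of time-varying
nonlinear feedback systems, Parts I and II,'' \emph{IEEE Trans. Autom. Control},
vol.~11, pp. 228--238 and 465--476, 1966.

\bibitem{desoer} C.~A. Desoer and M.~Vidyasagar, \emph{Feedback Systems:
Input-Output Properties}. Academic Press, 1975.

\bibitem{minty} G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert
space,'' \emph{Duke Math. J.}, vol.~29, pp. 341--346, 1962.

\bibitem{lions} P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum
of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol.~16,
pp. 964--979, 1979.

\bibitem{ryu} E.~K. Ryu and S.~Boyd, ``A primer on monotone operator methods,''
\emph{Appl. Comput. Math.}, vol.~15, pp. 3--43, 2016.

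\bibitem{willems} J.~C. Willems, ``Dissipative dynamical systems, Part I:
General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, pp. 321--351, 1972.

\bibitem{r2dn} N.~H. Barbara, R.~Wang, and I.~R. Manchester, ``R2DN: Scalable
parameterization of contracting and Lipschitz recurrent deep networks,''
arXiv:2504.01250, 2025.

\bibitem{shima} R.~Shima, A.~Gokhale, A.~Davydov, and F.~Bullo, ``Regularized
model predictive control via contractivity and implicit Lur'e analysis,''
arXiv:2607.00383, 2026.

\bibitem{tobenkin} M.~M. Tobenkin, I.~R. Manchester, and A.~Megretski, ``Convex
parameterizations and fidelity bounds for nonlinear identification and
reduced-order modelling,'' \emph{IEEE Trans. Autom. Control}, vol.~62,
pp. 3679--3686, 2017.

\end{thebibliography}
\end{document}
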